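# A sharp threshold for Asynchronous Convergence of Markov Chain Monte Carlo on Ising models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs samplers are often run asynchronously, with each thread updating its own variables at its own pace. If every update rewrites the whole state, the asynchronous sampler inherits the convergence rate of the synchronous one. In this article, we show that this inheritance fails once threads write separate variables, even if every update is exact and no read is stale. We construct Ising models on $n$ spins, with interaction matrices of arbitrarily small operator norm, that mix in $O(\log n)$ sweeps of random scan but need $\exp(n^{1/8})$ rounds under a fixed periodic schedule. Here a round is a stretch of time in which every thread runs. The same slowdown occurs, for rapidly mixing models, at every Dobrushin coefficient above $1$, whereas below $1$ every schedule mixes in $O(\log n)$ rounds. The lower bounds hold for all ergodic single-site kernels.

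## 1 Introduction

Markov Chain Monte Carlo (MCMC) is increasingly run on hardware whose parts work at different speeds. A common design gives each variable to a thread and lets fast threads proceed without waiting for slow ones. Such multi-rate schedules appear, for example, in distributed Ising machines [22].

Most of the theory concerns *stale reads*. These can make Gibbs sampling diverge [12], and Terenin, Simpson and Draper [19] proposed a Metropolis–Hastings correction for them. De Sa et al. [6] and Daskalakis et al. [5] bounded their effect under Dobrushin's condition. If reads are fresh and the timing does not depend on the state, every update preserves the target, and asynchrony appears harmless.

Terenin and Xing [20] made this intuition precise for threads that read and write the full state. No update can increase the distance to stationarity, and their proof shows that, if no thread is idle for more than $b$ writes, every $b$ writes do the work of one synchronous step. They identified full-state access as a main limitation. To go beyond it, they proposed the *box condition* of asynchronous fixed-point theory [3, 4]. This raises a basic question. When threads write separate variables, is rapid mixing still inherited, or is something like a box condition needed?

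For monotone systems started from an extremal state, Peres and Winkler [17] showed that extra updates never hurt. Holroyd [11] gave small non-monotone examples in which they do. Systematic and random scan can differ by polynomial factors [10], and Gaitonde and Mossel [8] proved that their spectral gaps are polynomially related. Their bound for general schedules grows with the length of a round, so it leaves open whether fast threads can undo the work of slow ones.

In this article, we show that they can, by a stretched-exponential factor, for Ising models at arbitrarily high temperature. We also locate the threshold. Dobrushin's condition supplies a box condition and gives logarithmic mixing under every schedule. If it is relaxed by any fixed amount, the guarantee fails, even among models for which random scan mixes in $O(n\log n)$ steps. To our knowledge, neither the slowdown nor the threshold was previously known.

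These are worst-case results. They concern what can be guaranteed without controlling the relative speeds of threads.

## 2 Asynchronous Markov Chain Monte Carlo with partial writes

We first fix the target and the updates available to each thread.

**Definition 1.** Let $J$ be a symmetric $n\times n$ matrix with zero diagonal, and let $h\in[-n,n]^n$. The Ising model is
$$\pi(\sigma)\propto\exp\big(\tfrac12\sigma^TJ\sigma+h^T\sigma\big),\qquad \sigma\in\{\pm1\}^n .$$
Write $|J|$ for the entrywise absolute value and $\|\cdot\|$ for the operator norm. Put
$$\gamma(J)=\lambda_{\max}(J)-\lambda_{\min}(J),\qquad \alpha(J)=\big\||J|\big\| .$$
Let $P_S$ be the kernel that resamples the spins in $S$ from their conditional distribution. A *local kernel* for thread $i$ is a $\pi$-invariant kernel $Q_i$ that changes only $\sigma_i$ and whose powers converge to $P_i$.

Gibbs steps and lazy Metropolis steps are local kernels. Since $J$ has trace zero, $\|J\|\le\gamma(J)$. We call $\alpha$ the *Dobrushin coefficient*: the inequality $\alpha<1$ is the spectral form of Dobrushin's condition [7, 9].

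**Algorithm 2.** Each thread $i$ repeats the following as one atomic operation.

1. Read the current state $\sigma$.
2. Draw $\sigma^*$ from $Q_i(\sigma,\cdot)$.
3. Write $\sigma^*_i$.

**Definition 3.** A *schedule* is the sequence of threads that act. It is fixed in advance and contains every thread infinitely often. It is divided into *rounds*, each ending as soon as every thread has acted in it. The *mixing time* is the least number of rounds after which, from every initial state, the total variation distance to $\pi$ is at most $1/4$.

A round measures time by the slowest thread, so additional updates by faster threads are free. Our synchronous benchmark is the following.

**Result 4.** *If $\gamma(J)<1$, random-scan Gibbs sampling mixes in $O\big(n\log n/(1-\gamma(J))\big)$ updates.*

*Proof.* Anari et al. [1], applied to the positive semidefinite matrix $J-\lambda_{\min}(J)I$, which defines the same model. ∎

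### 2.1 Asynchronous MCMC under a box condition

The positive side of the threshold follows from standard arguments [3, 7, 15]. We include the proof to show where the boxes appear.

**Result 5.** *If $\alpha=\alpha(J)<1$ and $Q_i=P_i$, every schedule has mixing time at most $\big\lceil\frac{2}{1-\alpha}\log\frac{8n}{1-\alpha}\big\rceil$.*

*Proof.* Couple two runs optimally at each update, and let $d_i$ be the probability that they disagree at $i$. After an update of $i$, we have $d_i\le\sum_j|J_{ij}|d_j$. Put $\beta=(1+\alpha)/2$ and $p=\sum_{r\ge0}\beta^{-r}|J|^r\mathbf 1$. Then $p\ge\mathbf 1$, $|J|p\le\beta p$, and $\sum_ip_i\le2n/(1-\alpha)$.

Each update preserves the box $\{0\le d\le\beta^rp\}$ and leaves $d_i\le\beta^{r+1}p_i$. So a round maps each box into the next, and after $r$ rounds the runs disagree with probability at most $2n\beta^r/(1-\alpha)$. ∎

### 2.2 Asynchronous MCMC without a box condition

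Result 4 exploits cancellation between interactions of opposite sign, whereas Result 5 discards the signs. Our main theorem shows that a schedule can defeat this cancellation.

**Theorem 6.** *For every $\delta>0$ there is $c>0$ such that, for all large $n$, each of the following classes contains an Ising model on $n$ spins:*

*(a) models with $\gamma(J)\le\delta$;*

*(b) models with $\alpha(J)\le1+\delta$ and $\gamma(J)\le1-c$;*

*with the property that, for every choice of local kernels, some periodic schedule has mixing time greater than $\exp(n^{1/8})$.*

*Proof.* Appendix C. We arrange the updates so that a linear statistic of the spins is carried around a closed loop with almost no loss, although every spin is resampled along the way. ∎

Result 5 and part (b) place the threshold at exactly $\alpha=1$. Part (a) shows that no bound on the operator norm, however small, can replace Dobrushin's condition.

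The slowdown is caused entirely by extra updates. Take Gibbs kernels and $\delta<1$, and keep only the first update of each thread in each period. What remains is a systematic scan, which mixes in polynomially many periods by Result 4 and [8, Theorem 1.1]. The corrections of [19, 20] do not help, since they accept a Gibbs step with probability one when the read is fresh.

The papers [5, 6] use the *total influence*, which is at most $\max_i\sum_j|J_{ij}|$. This row sum also bounds $\alpha(J)$, and it has the same threshold for logarithmic mixing, even without an external field.

**Theorem 7.** *Theorem 6 holds with $h=0$ and with $\alpha(J)$ replaced by $\max_i\sum_j|J_{ij}|$, if $\exp(n^{1/8})$ is replaced by $n^c$.*

*Proof.* Appendix C. ∎

### 2.3 Techniques

The proof has a linear part and a nonlinear part. For a positive definite matrix $A$, write $\|v\|_A^2=v^TAv$. Let $\Pi_Sv$ minimize this norm among vectors that agree with $v$ outside $S$. Then $\Pi_S$ is the $A$-orthogonal projection onto $\{v:(Av)_S=0\}$. It describes how a Gibbs update of block $S$ acts on the mean when the target is $N(0,A^{-1})$.

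**Theorem 8.** *For every $\delta\in(0,1/2]$ there is $C\ge1$ with the following property. For every $k\ge1$ there are a symmetric matrix $A$ of size $m\le Ck$, with at most $C$ nonzero entries per row and $\|A-I\|\le\delta$, and sets $S_1,\dots,S_T$ covering all $m$ coordinates, with $T\le C^k$, such that*
$$\|\Pi_{S_T}\cdots\Pi_{S_1}\|_A^2\ge1-16\cdot2^{-k}.$$

*Proof.* Appendix A. ∎

Moving a vector with little loss through many projections is the idea behind the divergence examples of Paszkiewicz [16] and Kopecká and Müller [13]. Contraction bounds that allow arbitrary repetition, and deteriorate exponentially with the number of subspaces, go back to Meshulam [14]; see also [2]. The difficulty in Theorem 8 is that $A$ must be arbitrarily close to the identity. Our recursion borrows the back-and-forth pattern of the reflected Gray code and the sawtooth approximation of a parabola [23]. Its gain comes from the dyadic logarithm in the Rademacher–Menshov theorem.

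Next, we replace each Gaussian coordinate by a weighted sum of spins, in the spirit of Simon and Griffiths [18]. The central limit theorem gives only polynomial accuracy, which cannot survive exponentially many updates. Independent spins with weights $\omega_j>0$ and fields $h_j+\omega_jt$ have a weighted sum with mean
$$\phi(t)=\sum_j\omega_j\tanh(h_j+\omega_jt)$$
and variance $\phi'(t)$. We need $\phi$ to be linear to exponential accuracy, while $\sum_j\omega_j^2$ stays near $1$ so that the relevant norms are preserved.

**Theorem 9.** *For all large integers $R$ there are $O(R^6\log^4R)$ pairs $(\omega_j,h_j)$, with $|h_j|\le R+1$, such that $\phi$ is odd and*
$$|\phi(t)-t|\le e^{-R},\qquad\phi'(t)\ge\tfrac12\qquad\text{for }|t|\le R .$$
*Moreover, $\sum_j\omega_j^2\to1$ and $\max_j\omega_j\to0$ as $R\to\infty$.*

*Proof.* Appendix B. Unbiased spins supply almost all of the variance, and a smaller set of biased spins cancels their nonlinearity. ∎

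The use of nearly equally spaced fields is suggested by Jacobi's triple product. The error estimate is the contour argument for the trapezoidal rule [21].

Several questions remain. We have not optimized the exponent $1/8$, and we do not treat $\alpha=1$. Our Ising models have growing degree, and those of Theorem 6 have growing fields. We do not know whether bounded degree and bounded couplings prevent a superpolynomial slowdown. Finally, our rounds are very long. This is unavoidable: by [8, Theorem 1.3], Gibbs sampling of these models with rounds of at most $b$ updates mixes in $b\cdot\mathrm{poly}(n)$ rounds. Limiting how far fast threads may run ahead therefore restores a polynomial guarantee.

## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. *STOC*, 2022.

[2] H. H. Bauschke and T. T. Tung. Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544, 2026.

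[3] D. P. Bertsekas. Distributed asynchronous computation of fixed points. *Mathematical Programming* 27, 1983.

[4] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra and its Applications* 2, 1969.

[5] C. Daskalakis, N. Dikkala, and S. Jayanti. HOGWILD!-Gibbs can be PanAccurate. *NeurIPS*, 2018.

[6] C. De Sa, K. Olukotun, and C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. *ICML*, 2016.

[7] M. Dyer, L. A. Goldberg, and M. Jerrum. Matrix norms and rapid mixing for spin systems. *Annals of Applied Probability* 19, 2009.

[8] J. Gaitonde and E. Mossel. Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136, version of August 2025.

[9] T. P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*, 2006.

[10] B. He, C. De Sa, I. Mitliagkas, and C. Ré. Scan order in Gibbs sampling: models in which it matters and bounds on how much. *NeurIPS*, 2016.

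[11] A. E. Holroyd. Some circumstances where extra updates can delay mixing. *Journal of Statistical Physics* 145, 2011.

[12] M. Johnson, J. Saunderson, and A. Willsky. Analyzing Hogwild parallel Gaussian Gibbs sampling. *NeurIPS*, 2013.

[13] E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica* 223, 2014.

[14] R. Meshulam. On products of contractions. *Discrete Mathematics* 154, 1996.

[15] I. Mitliagkas and L. Mackey. Improving Gibbs sampler scan quality with DoGS. *ICML*, 2017.

[16] A. Paszkiewicz. The Amemiya–Ando conjecture falls. arXiv:1203.3354, 2012.

[17] Y. Peres and P. Winkler. Can extra updates delay mixing? *Communications in Mathematical Physics* 323, 2013.

[18] B. Simon and R. B. Griffiths. The $(\phi^4)_2$ field theory as a classical Ising model. *Communications in Mathematical Physics* 33, 1973.

[19] A. Terenin, D. Simpson, and D. Draper. Asynchronous Gibbs sampling. *AISTATS*, 2020.

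[20] A. Terenin and E. P. Xing. Techniques for proving asynchronous convergence results for Markov chain Monte Carlo methods. arXiv:1711.06719, 2017.

[21] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review* 56, 2014.

[22] T. Wu et al. Accelerating distributed digital Ising machines. arXiv:2611.23883, 2026.

[23] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## Appendix A: proof of Theorem 8

Put
$$\theta=\delta/4,\qquad G=2\theta^{-2}-1,\qquad \ell=\lceil4G^2/\theta^2\rceil,\qquad N=2^\ell .$$

A *device with friction* $\varepsilon>0$ consists of a quadratic polynomial $V$ in finitely many variables, a vector $u$ with $|u|\le1$, inputs $q^t\in\mathbb R$ and states $\xi^t$ for $0\le t\le2T$, and sets $S_1,\dots,S_{2T}$ of *active* variables. Let $\chi^t=1$ for $1\le t\le T$, and $\chi^t=0$ otherwise. We require the following.

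- **(D1)** $q^0=q^{2T}=0$, $\xi^0=\xi^{2T}=0$, and $q^T=1$.
- **(D2)** $\xi^t-\xi^{t-1}$ is supported on $S_t$, and $\partial_iV(\xi^t)=q^tu_i$ for $i\in S_t$.
- **(D3)** $\langle u,\xi^t\rangle=G(q^t-\varepsilon\chi^t)$.

Thus the active variables equilibrate in the potential $V(\xi)-q\langle u,\xi\rangle$. The resulting force on the input cancels a spring of stiffness $G$, up to friction. Multiplying $q$, $\xi$, $\varepsilon$ and the linear part of $V$ by a common positive factor preserves (D2) and (D3). We call this *rescaling*.

The device with no variables and $T=1$ has friction $1$. We show how to halve the friction of any device by adding boundedly many weakly coupled variables. Primes refer to the new device, and we drop time superscripts where possible.

**The new variables.** Rescale the old device by $(1+G\varepsilon)^{-1}$. Put $\varepsilon_1=G\varepsilon/(1+G\varepsilon)$ and $p=q+\varepsilon_1\chi$. Then
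$$p^0=p^{2T}=0,\qquad p^T=1,\qquad\langle u,\xi\rangle+p=(G+1)q=2q/\theta^2. \tag{1}$$

We add three layers of variables.

- The vector $w$ is indexed by $a\in\{\pm1\}^{N/2}$. In this layer, define the orthonormal vectors $e_0(a)=2^{-N/4}$ and $e_\mu(a)=2^{-N/4}a_\mu$, for $1\le\mu\le N/2$.
- The vector $y$ is indexed by $\{1,\dots,N\}$.
- The vector $z$ is indexed by the dyadic intervals $I\subset\{1,\dots,N\}$ of lengths $1,2,4,\dots,N/2$.

Let $\bar I$ be the dyadic sibling of $I$, and put
$$y(I)=\sum_{i\in I}y_i,\qquad g_I=\frac{\theta}{\sqrt{2|I|}},\qquad u'_I=\sqrt{\frac{|I|}{\ell N}} .$$
The vector $u'$ vanishes outside the $z$ layer, so $|u'|=1$. The following constants do not depend on $j\in\{1,\dots,N\}$:
$$B=\sum_{I\ni j}u_I'^2\le1,\qquad D=\sum_{I\ni j}g_Iu'_I=\theta\sqrt{\frac{\ell}{2N}},\qquad\lambda=\frac{D}{G-B},\qquad d=1+\sum_{I\ni j}g_I^2+\lambda D .$$
Note that $1\le d\le1+2\theta^2$. Define
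$$\begin{aligned}V'={}&V(\xi)+\tfrac12|w|^2+\tfrac d2|y|^2+\tfrac12|z|^2-\theta\langle e_0,w\rangle\langle u,\xi\rangle\\&-\theta\sum_{\mu=1}^{N/2}(y_{2\mu-1}-y_{2\mu})\langle e_\mu,w\rangle-\sum_Ig_Iz_I\big(y(I)-y(\bar I)\big)+\sum_jc_jy_j+\sum_Ic_Iz_I ,\end{aligned}$$
where the coefficients $c_j,c_I$ will be chosen below.

**The new cycle.** It consists of $2N$ *strokes* of $T$ steps each. The forward strokes, with $\chi'=1$, are $j=1,\dots,N$. The backward strokes, with $\chi'=0$, are $j=N,\dots,1$. Meanwhile the old device repeats its cycle, performing one half per stroke. The table illustrates the pattern for $N=4$.

| Stroke $j$ | 1 | 2 | 3 | 4 | 4 | 3 | 2 | 1 |
|---|---|---|---|---|---|---|---|---|
| $\chi'$ | 1 | 1 | 1 | 1 | 0 | 0 | 0 | 0 |
| $\chi$ | 1 | 0 | 1 | 0 | 1 | 0 | 1 | 0 |
| $y_j$ | $p$ | $1-p$ | $p$ | $1-p$ | $1-p$ | $p$ | $1-p$ | $p$ |

During stroke $j$, let $\mu=\lceil j/2\rceil$. The active variables are those active in the old device, the $w_a$ with $a_\mu=1$, the variable $y_j$, and the $z_I$ with $I\ni j$.

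Set $y_i=1$ for $i<j$ and $y_i=0$ for $i>j$. Set $y_j=p$ if $j$ is odd and $y_j=1-p$ if $j$ is even. Then $y_{2\mu-1}-y_{2\mu}=p$, and the differences in all other pairs vanish. Also set
$$w=\frac q\theta(e_0+e_\mu),\qquad q'=\lambda(j-1+y_j)+\nu_j+\nu\chi', \tag{2}$$
$$z_I=g_Iy(I)+u'_I\big(q'-\lambda(\min I-1)-\nu_{\min I}\big)\qquad\text{for }I\ni j. \tag{3}$$
The other $z_I$ keep their previous values, initially zero. The constants in (2) are $\nu=\varepsilon_1/D$, $\nu_1=0$, and
$$\nu_{j+1}-\nu_j=\frac{\nu B_j}{G-B+B_j}\ge0,\qquad B_j=\sum_{\max I=j}u_I'^2 . \tag{4}$$

Only active variables move. For $y$ this follows from (1). For $w$, note that $e_0+e_\mu$ is supported on $\{a_\mu=1\}$, and that $\mu$ changes only between old cycles, when $q=0$.

By (3), $z_I$ returns to zero at the end of backward stroke $\min I$. Hence the new cycle ends at zero. During stroke $j$, an inactive $z_I$ is zero if $I$ lies to the right of $j$. If $I$ lies to the left, it holds its value from the end of forward stroke $\max I$. In both cases, the value is the same in the forward and backward strokes. Below, $\mathrm{const}_j$ denotes a quantity that is constant over both strokes numbered $j$.

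**Checking (D2).** We have $\theta\langle e_0,w\rangle=q$. So at an active old variable, $\partial_iV'=\partial_iV-qu_i=0$.

At an active $w_a$, equation (1) gives
$$\partial_{w_a}V'=2^{-N/4}\big(2q/\theta-\theta\langle u,\xi\rangle-\theta p\big)=0 .$$

While $z_I$ is active, $y(\bar I)$ is constant. By (3), $\partial_{z_I}V'-q'u'_I$ is then constant as well, and we choose $c_I$ to make it zero.

For $y_j$, the coupling to $w$ contributes $(-1)^jq$ to the derivative. We have $\chi=\chi'$ for odd $j$ and $\chi=1-\chi'$ for even $j$. Since $q=p-\varepsilon_1\chi$, both cases give
$$(-1)^jq=-y_j+\varepsilon_1\chi'+\mathrm{const}_j .$$
The coupling to $z$ contributes $-\sum_{I\ni j}g_I(z_I-z_{\bar I})$, where each $z_{\bar I}$ is inactive. By (2) and (3),
$$\partial_{y_j}V'=\Big(d-1-\sum_{I\ni j}g_I^2-\lambda D\Big)y_j+(\varepsilon_1-D\nu)\chi'+\mathrm{const}_j .$$
Both displayed coefficients vanish, and we choose $c_j$ to cancel the constant.

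**Checking (D3).** By (2) and (3), during stroke $j$,
$$\langle u',z\rangle-Gq'=(D+B\lambda-G\lambda)y_j-(G-B)\nu\chi'+\Delta_j$$
for a constant $\Delta_j$. The coefficient of $y_j$ is zero. Evaluating at $j=1$, $y_1=0$, $\chi'=0$ gives $\Delta_1=0$.

Now compare the formulas for stroke $j$ at $(y_j,\chi')=(1,0)$ with those for stroke $j+1$ at $(y_{j+1},\chi')=(0,0)$. The vector $y$ is the same, and $q'$ increases by $\nu_{j+1}-\nu_j$. If $\max I=j$, then $z_I$ increases by $u'_I\nu$, because its held value was set with $\chi'=1$. If $I$ contains both $j$ and $j+1$, then $z_I$ increases by $u'_I(\nu_{j+1}-\nu_j)$. All other $z_I$ are unchanged. By (4),
$$\Delta_{j+1}-\Delta_j=\nu B_j+(B-B_j-G)(\nu_{j+1}-\nu_j)=0 .$$

So (D3) holds with friction $(G-B)\nu/G\le\nu$. At the end of the forward strokes, $q'\ge\lambda N\ge DN/G$. Rescaling this value to $1$ gives (D1), and
$$\varepsilon'\le\frac{G\nu}{DN}=\frac{G\varepsilon_1}{D^2N}\le\frac{2G^2}{\theta^2\ell}\,\varepsilon\le\frac\varepsilon2 .$$

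**Closing the system.** After $k$ repetitions we have a device with $T=N^k$ and $\varepsilon\le2^{-k}$. Turn its input into a variable $x_0=\sqrt G\,q$, which is added to every $S_t$. For $x=(x_0,\xi)$, put
$$U(x)=\tfrac12x_0^2-G^{-1/2}x_0\langle u,\xi\rangle+V(\xi),$$
and let $A$ be the Hessian of $U$.

The matrix $A$ is block tridiagonal in the layers $w,y,z,w,y,z,\dots,x_0$, whose sizes are bounded in terms of $\delta$. Its diagonal blocks are $I$ or $dI$. The off-diagonal blocks are bounded as follows.

- A block joining $z$ to the next $w$, or to $x_0$, has norm at most $\theta$.
- A block joining $w$ to $y$ has norm $\sqrt2\,\theta$, since the $e_\mu$ are orthonormal.
- A block joining $y$ to $z$ has norm $\sqrt2\,\theta$, since its rows are $\theta$ times the orthonormal Haar vectors, each appearing twice up to sign.

Hence $\|A-I\|\le2\theta^2+2\sqrt2\,\theta\le\delta$.

By (D2) and (D3), $\partial_0U(x^t)=\sqrt G\,\varepsilon\chi^t$, and the other active derivatives vanish. Expanding $U(x^{t-1})$ around $x^t$ and summing over the closed cycle gives
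$$\sum_{t=1}^{2T}\|x^t-x^{t-1}\|_A^2=2\sum_{t=1}^{2T}\langle\nabla U(x^t),x^t-x^{t-1}\rangle=2G\varepsilon . \tag{5}$$

From now on, consider only $t\le T$. Delete the variables outside $S_1\cup\dots\cup S_T$, which stay at zero. This replaces $A$ by a principal submatrix and preserves all the bounds.

Let $x^*$ minimize $U(x)-\sqrt G\,\varepsilon x_0$, and put $v^t=x^t-x^*$. Then $v^t=\Pi_{S_t}v^{t-1}$. By Pythagoras and (5),
$$\|v^0\|_A^2-\|v^T\|_A^2\le2G\varepsilon .$$
On the other hand, $x_0$ moves by $\sqrt G$, so $2\|v^0\|_A\ge\|v^T-v^0\|_A\ge\sqrt{G/2}$. Therefore $\|v^T\|_A^2\ge(1-16\varepsilon)\|v^0\|_A^2$. ∎

## Appendix B: proof of Theorem 9

Put $L=R\lceil\log R\rceil$ and $M=R^2L^4$. Take $(1-1/L)M$ spins with weight $M^{-1/2}$ and field zero. For large $R$, these alone ensure $\phi'\ge1/2$ on $[-R,R]$. The remaining spins must reproduce
$$\psi(z)=z-(1-1/L)\sqrt M\tanh(z/\sqrt M).$$
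On the complex disc $|z|\le2RL$, we have
$$\psi'(z)=L^{-1}+(1-1/L)\tanh^2(z/\sqrt M)=L^{-1}+O(L^{-2}),\qquad\psi(z)=O(R).$$

In this appendix, $\pi$ denotes the usual constant. Let $a=\pi L/2$, and define
$$F(z)=\frac1{2\pi}\int_{-a}^a\psi(z+iy)\,dy .$$
For $|z|\le\frac32RL$,
$$F'(z)=\frac{\psi(z+ia)-\psi(z-ia)}{2\pi i}=\frac12+O(1/L). \tag{6}$$
On the real points of this disc, $F$ is real, odd and increasing. Choose $b\in[RL,RL+3]$ with $F(b)\in\mathbb Z+\frac12$.

Let $\tau_j$ be the points of $(-b,b)$ at which $F$ is an integer. For each, add a spin with weight $1/L$ and field $-\tau_j/L$. There are $O(RL)$ such points, placed symmetrically about zero. So $\phi$ is odd, $\sum_j\omega_j^2=1+O(R/L)$, and the claims about the fields, the largest weight and the number of spins hold.

Fix a real $t$ with $|t|\le R$, and put $H(z)=L^{-2}\cosh^{-2}((t-z)/L)$. It suffices to prove
$$\sum_jH(\tau_j)=\psi'(t)+O(RLe^{-2R}). \tag{7}$$
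Indeed, (7) says that $\phi'(t)=1+O(RLe^{-2R})$, and integrating from zero gives the theorem.

First we replace the sum by an integral. Consider the rectangle $|\operatorname{Re}z|\le b$, $|\operatorname{Im}z|\le R$. There $H$ is analytic and bounded, and by (6) the only poles of $\cot\pi F$ are the $\tau_j$. Hence
$$\sum_jH(\tau_j)=\frac1{2i}\oint H(z)F'(z)\cot(\pi F(z))\,dz .$$
On the vertical sides, $H=O(e^{-2R})$. The cotangent is bounded there, because $\operatorname{Re}F$ is within $O(R/L)$ of a half-integer. On the top and bottom sides, (6) shows that the cotangent equals $-i$ and $i$ respectively, up to $O(e^{-3R})$. Substituting these values and moving both sides to the real axis gives
$$\sum_jH(\tau_j)=\int_{-b}^bH(x)F'(x)\,dx+O(RLe^{-2R}).$$

To evaluate the integral, put $\tilde H(z)=L^{-2}\sinh^{-2}((t-z)/L)$, so that $\tilde H(x\pm ia)=-H(x)$. By (6),
$$\int_{-b}^bH(x)F'(x)\,dx=\frac1{2\pi i}\oint\tilde H(z)\psi(z)\,dz+O(RLe^{-2R}).$$
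The contour now bounds the rectangle $|\operatorname{Re}z|\le b$, $|\operatorname{Im}z|\le a$, and the error comes from its vertical sides. The only pole inside is $z=t$, where $\tilde H(z)=(z-t)^{-2}+O(1)$. The residue is $\psi'(t)$, which proves (7). ∎

## Appendix C: proof of Theorems 6 and 7

We may assume $\delta\le1/2$. Constants may depend on $\delta$, and $k$ is large.

**The model.** Apply Theorem 8 with $\delta/4$ to obtain $C$, a matrix $A_0$ of size $m\le Ck$, and sets $S_1,\dots,S_T$. Put $A=sA_0$ and $K=I-A$, where
$$s=(1+\delta/4)^{-1}\ \text{ for part (a)},\qquad s=\delta/(4C)\ \text{ for part (b)}.$$
Scaling does not change the projections $\Pi_S$. In both cases, $0\preceq K\preceq(1-s/2)I$. In case (a), $\|K\|\le\delta/2$. In case (b), the row sums of $|K|$ are at most $1+\delta/2$.

Apply Theorem 9 with $R=\lceil k\log(4C)\rceil$. For each $a\le m$, take a *cluster* of spins $\sigma_{aj}$, and put $x_a=\sum_j\omega_j\sigma_{aj}$. Define
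$$\pi(\sigma)\propto\exp\Big(\tfrac12x^TKx+\sum_{a,j}h_j\sigma_{aj}\Big).$$
The interaction matrix $J$ is $K\otimes\omega\omega^T$ with its diagonal removed. Since $|\omega|^2\to1$ and $\max_j\omega_j\to0$,
$$\gamma(J)\le\|K\|+o(1),\qquad\alpha(J)\le(1+o(1))\big\||K|\big\| .$$
So the model lies in the required class, with $c=s/4$.

For $S\subset\{1,\dots,m\}$, we now let $P_S$ resample all clusters in $S$. Norms of random variables are $L^2$ norms with $\sigma\sim\pi$.

**A tail bound.** Let $\pi_0$ be the product measure obtained by setting $K=0$. Under $\pi_0$, the $x_a$ are independent and
$$\log\mathbb E_{\pi_0}e^{tx_a}=\int_0^t\phi\le|\omega|^2t^2/2 .$$
Integrating against a Gaussian gives $\mathbb E_{\pi_0}e^{\beta|x|^2/2}\le(1-\beta|\omega|^2)^{-m/2}$ whenever $0\le\beta|\omega|^2<1$. Since $K\succeq0$, the density of $\pi$ with respect to $\pi_0$ is at most $e^{x^TKx/2}$. Taking $\beta=1-s/4$ yields
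$$\mathbb E_\pi e^{s|x|^2/8}\le(8/s)^{m/2}=e^{O(R)} . \tag{8}$$

**Cluster updates are almost linear.** We use the Hubbard–Stratonovich transformation. Let $Z$ be an independent standard normal variable, and put
$$t_a=(Kx)_a+\sqrt{K_{aa}}\,Z .$$
In the joint density of $(\sigma,t_a)$, the terms in $x_a^2$ cancel. Given $t_a$ and the other clusters, the spins of cluster $a$ are therefore independent, with fields $h_j+\omega_jt_a$. This also holds if $K_{aa}=0$. Thus $x_a$ has conditional mean $\phi(t_a)$ and conditional variance $\phi'(t_a)$. Since $Ax=x-Kx$,
$$P_a(Ax)_a=\mathbb E\big[\phi(t_a)-t_a\mid\text{the other clusters}\big].$$

We have $|t_a|\le|x|+|Z|$, so (8) gives $\mathbb E[t_a^2;\,|t_a|>R]\le e^{-\Omega(R^2)}$. Also, $|\phi(t)-t|\le3|t|$ for all $t$. Theorem 9 and the tower property now give
$$\|P_S(Ax)_a\|\le2e^{-R}\qquad\text{whenever }a\in S. \tag{9}$$

For $v\in\mathbb R^m$, let $f_v=v^TAx$. The function $f_{\Pi_Sv}$ does not depend on the clusters in $S$, so $P_S$ fixes it. The vector $v-\Pi_Sv$ is supported on $S$, and its $\ell^1$ norm is at most $\sqrt{2m/s}\,\|v\|_A$. By (9),
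$$\|P_Sf_v-f_{\Pi_Sv}\|\le2\sqrt{2m/s}\;e^{-R}\,\|v\|_A . \tag{10}$$

**A slow statistic.** By Theorem 8, the $A$-self-adjoint matrix $\Pi_{S_1}\cdots\Pi_{S_T}\Pi_{S_T}\cdots\Pi_{S_1}$ has an eigenvector $v$ with $\|v\|_A=1$ and eigenvalue $\rho\ge1-16\cdot2^{-k}$. Let
$$W=P_{S_1}\cdots P_{S_T}P_{S_T}\cdots P_{S_1}.$$
Each $P_S$ and each $\Pi_S$ is a contraction, and $Te^{-R}\le4^{-k}$. Applying (10) a total of $2T$ times gives
$$\|Wf_v-\rho f_v\|\le2^{-k}.$$
The same bound holds after centering $f_v$, because centering is an orthogonal projection that commutes with $W$.

Since $|Av|^2\ge s/2$, some $a$ has $(Av)_a^2\ge s/(2m)$. Conditioning on $t_a$ and the other clusters shows that
$$\operatorname{Var}_\pi f_v\ge(Av)_a^2\,\mathbb E\,\phi'(t_a)\ge s/(8m).$$
As $W$ is self-adjoint on $L^2(\pi)$, it has a mean-zero eigenfunction $f$ with eigenvalue
$$\rho'\ge\rho-2^{-k}\sqrt{8m/s}\ge1-2^{-k/2}.$$

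Let $\sigma$ maximize $|f|$, and let $r=\lfloor2^{k/2}/4\rfloor$. Then
$$\|W^r(\sigma,\cdot)-\pi\|_{\mathrm{TV}}\ge\frac{|W^rf(\sigma)|}{2\|f\|_\infty}=\frac{(\rho')^r}2\ge\frac38 . \tag{11}$$

**The schedule.** Since $\pi$ is positive on a finite space, repeated Gibbs sweeps through the spins of the clusters in $S$ converge to $P_S$. Each Gibbs step is in turn a limit of powers of the corresponding local kernel. So $W$ is a limit of finite products of local kernels. These products involve every thread, because the $S_t$ cover all clusters.

By (11) and continuity, one such product $\tilde W$ satisfies $\|\tilde W^r(\sigma,\cdot)-\pi\|_{\mathrm{TV}}>1/4$. Repeat its sequence of threads periodically. The first $r$ rounds end within $r$ periods, and total variation distance to $\pi$ never increases. Hence the mixing time exceeds $r$.

The model has $O(k^7\log^4k)$ spins. Given a large $n$, take $k=\lceil4n^{1/8}\rceil$, and pad to $n$ spins with isolated ones, each updated once per period. Padding does not affect any of the bounds. Since $r\ge\exp(n^{1/8})$, this proves Theorem 6.

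For Theorem 7, use instead clusters of $M=\lceil R^3e^R\rceil$ spins with weight $M^{-1/2}$ and field zero. Then $\phi(t)=\sqrt M\tanh(t/\sqrt M)$ and $|\phi(t)-t|\le|t|^3/(3M)$. Every conclusion of Theorem 9 holds except the bound on the number of spins, so the argument above applies unchanged. The largest row sum of $|J|$ is now at most that of $|K|$, and there are at most $e^{C'k}$ spins for some constant $C'$. Taking $k=\lfloor(\log n)/C'\rfloor$ and decreasing $c$ if necessary gives $r\ge n^c$. ∎
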